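# Partial outer convexification when the integer control switches the unbounded operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-Up-Rounding is known to converge when the integer control acts on a Lipschitz perturbation of one fixed generator. We let the control select the operator itself. For subdifferentials and sectorial operators on a separable Hilbert space, with possibly different domains, we prove uniform convergence of the states produced by Sum-Up-Rounding on equidistant grids. The relaxed control may be merely measurable, subject to a Wiener-type condition on how modes fade out. The initial value lies in the closure of the common energy domain, and either this domain is dense in the individual ones or all modes have positive weight. This extends the product formulas of Kato and of Kato and Masuda to non-periodic switching with time-dependent weights. A vanishing integrality gap no longer suffices in general, and the linear gap bound of Sum-Up-Rounding cannot be weakened. For linear operators on a Banach space whose convex combinations generate contraction semigroups on a common domain, a modulus of continuity of the relaxed control guarantees convergence if and only if it satisfies Osgood's condition.

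**Mathematics Subject Classification.** 49M20, 47H20, 47D06, 49J45, 90C11.

## 1. Introduction

Many discrete decisions in PDE-constrained optimization change the differential operator. Closing a thermal contact changes a boundary condition, and reversing a pump changes a transport field. We therefore consider mixed-integer optimal control problems of the form

$$
\min J(x)\quad\text{s.t.}\quad \dot x+A_{v(t)}x\ni f_{v(t)}(t,x),\quad x(0)=x_0,\quad v(t)\in\{1,\dots,m\}
\tag{MIOCP}
$$

on $[0,T]$, where the $A_i$ are unbounded and possibly nonlinear. Throughout, $f_i$ is measurable in $t$ and $L$-Lipschitz in $x$, and $f_i(\cdot,0)$ is integrable. A fixed continuous control can be included in the time dependence of $f_i$.

Let $\Delta$ be the unit simplex of $\mathbb R^m$, equipped with the maximum norm. A *relaxed control* is a measurable function $\alpha:[0,T]\to\Delta$. A *binary control* is a step function with values in the vertices of $\Delta$. Partial outer convexification [19, 20] replaces (MIOCP), at first formally, by

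$$
\min J(x)\quad\text{s.t.}\quad \dot x+\sum_i\alpha_iA_ix\ni\sum_i\alpha_if_i(t,x),\quad x(0)=x_0 .
\tag{RC}
$$

One then rounds $\alpha$ to binary controls $\beta_n$. The method is justified if their states $y_n$ converge to $x$.

**Definition 1.1 (Vanishing and linear integrality gap).** Put
$$
\varepsilon_n:=\max_i\sup_{t}\Big|\int_0^t(\alpha_i-\beta_{n,i})\Big| .
$$
The sequence $(\beta_n)$ has *vanishing gap* if $\varepsilon_n\to0$. It has *linear gap* if there are $C>0$ and $h_n\to0$ such that $\varepsilon_n\le Ch_n$ and any two switching points of $\beta_n$ are at least $h_n$ apart.

The first notion is taken from Manns and Kirches [18]. It implies $\beta_n\rightharpoonup^*\alpha$ in $L^\infty$. On each cell $(t_k,t_{k+1}]$ of a grid, Sum-Up-Rounding activates a mode that maximizes $\int_0^{t_{k+1}}\alpha_i-\int_0^{t_k}\beta_i$.

**Proposition 1.2 (Sager, Bock and Diehl [20]).** *The gap of Sum-Up-Rounding is at most $m-1$ times the largest cell length. On equidistant grids whose width tends to zero, it therefore produces a sequence with linear gap.*

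For $A_1=\dots=A_m$, Hante and Sager [12] proved $y_n\to x$ under differentiability assumptions. Manns and Kirches [18] removed these assumptions: for a fixed $C_0$-semigroup, a vanishing gap suffices for every measurable $\alpha$. Hante [11] approaches flux switching through an approximating system in which the switch enters only the source term.

When the operator switches, there is no common variation of constants formula. Even the meaning of (RC) needs care. The operator sum of the Dirichlet and Neumann Laplacians, for example, carries both boundary conditions and generates no semigroup. The weights have to be applied to energies or forms.

### 1.1. Contribution

Our main result, Theorem 2.3, treats arbitrary subdifferentials and sectorial operators. It gives well-posedness of the relaxed equation and uniform convergence for every sequence with linear gap. It requires the condition (W) below on $\alpha$, an initial value in the closure of the common energy domain, and either density of that domain or positivity of all weights. No compactness, relative boundedness or continuity of $\alpha$ is assumed.

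Theorem 2.4 shows that the linear gap is optimal and that (W) cannot be omitted. For gradient flows with dense common domain and controls satisfying (W), the two theorems also determine when the principle of [18] survives. A vanishing gap suffices for all data exactly when the energies have no Lavrentiev gap.

Theorem 2.5 treats contraction semigroups on Banach spaces, assuming that all convex combinations of the generators are generators on one domain. Here regularity of $\alpha$ is needed, and Osgood's condition is the exact threshold for its modulus of continuity.

### 1.2. Structure of the remainder

Section 2 states the results and compares them with earlier work. Sections 3 and 4 prove the convergence statements. Section 5 contains the counterexamples, and Section 6 concludes. Appendix A lists the facts on monotone operators that we use.

## 2. Main statements and consequences

### 2.1. Parabolic modes

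Let $H$ be a real separable Hilbert space. We use the convention $0\cdot\infty=0$ and omit terms with weight zero.

**Definition 2.1 (Parabolic mode).** The operator $A_i$ is *parabolic* if it is of one of the following types.

- **(G)** $A_i=\partial\varphi_i$, where $\varphi_i:H\to[0,\infty]$ is proper, convex and lower semicontinuous. We put $s_i:=0$.
- **(S)** $A_i$ is given by a closed sectorial form $a_i$ on a subspace $V_i\subset H$, which need not be dense. Thus $a_i(y,y)\ge0$, $|a_i(y,z)|^2\le Ca_i(y,y)a_i(z,z)$, and $V_i$ is complete for the norm $(\|y\|^2+a_i(y,y))^{1/2}$. The relation $g\in A_iy$ means that $y\in V_i$ and $a_i(y,\cdot)=\langle g,\cdot\rangle$ on $V_i$. We put $\varphi_i(y):=\frac12a_i(y,y)$ on $V_i$ and $\varphi_i:=\infty$ elsewhere, and write $s_i$ for the antisymmetric part of $a_i$.

Nonnegativity is only a normalization, since constant vectors and multiples of the identity can be moved into $f_i$. Put
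$$
D_i:=\{\varphi_i<\infty\},\qquad D:=\bigcap_iD_i,\qquad b_i(y,z):=\varphi_i(z)-\varphi_i(y)+s_i(y,z).
$$
Here $z\in D_i$, and $b_i(y,z):=-\infty$ if $y\notin D_i$.

The state of a binary control is defined as in the product formulas [15, 16]. On each maximal interval $(\tau,\tau']$ with mode $i$, it is the weak solution of $\dot y+A_iy\ni f_i(t,y)$ that starts from the projection of $y(\tau)$ onto $\overline{D_i}$. If all $D_i$ are dense, no projection occurs.

For the relaxed equation we use an evolution variational inequality, cf. [1, 4].

**Definition 2.2 (Relaxed solution).** A vector $z$ is *admissible on* $(s,t)$ if $z\in D_i$ whenever $\int_s^t\alpha_i>0$. A function $x\in C([0,T],H)$ is a *relaxed solution* if $x(0)=x_0$, all $\alpha_i\varphi_i(x)$ are integrable, and
$$
\tfrac12\|x(t)-z\|^2-\tfrac12\|x(s)-z\|^2\le\sum_i\int_s^t\alpha_i\big(b_i(x,z)+\langle f_i(r,x),x-z\rangle\big)\,dr
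\tag{2.1}
$$
for all $s<t$ and all $z$ admissible on $(s,t)$.

For constant $\alpha$, the gradient flow of $\sum\alpha_i\varphi_i$ satisfies (2.1) if all modes are of type (G). So does the flow of the form sum $\sum\alpha_ia_i$ if all modes are of type (S).

We need the following conditions.

- **(D)** $D$ is dense in every $D_i$ for the norm of $H$.
- **(C)** For every nonempty set $S$ of modes, every $z\in\bigcap_{i\in S}D_i$ is the limit of a sequence $z_k\in D$ with $\varphi_i(z_k)\to\varphi_i(z)$ for all $i\in S$.
- **(P)** $\alpha_i>0$ a.e. for every $i$.
- **(W)** For every $t\in(0,T]$,
$$
\limsup_{s\uparrow t}\frac{1}{|\log(t-s)|}\int_0^sw(r,t)\,dr>0,
\qquad w(r,t):=\min_{i:\ \int_r^t\alpha_i>0}\ \frac{\alpha_i(r)}{\int_r^t\alpha_i}.
$$

Condition (C) excludes a Lavrentiev gap and implies (D). The function $w$ measures to what extent all modes used between $r$ and $t$ are present at time $r$. It always satisfies $0\le w\le1/(t-r)$.

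Suppose that, on some left neighborhood of $t$, each $\alpha_i$ is monotone or bounded away from zero. Then $w\ge c/(t-r)$ near $t$, so (W) holds at $t$. In particular, (W) holds for step functions, for piecewise polynomials, and for all measurable controls that are bounded away from zero.

**Theorem 2.3 (Convergence for switched parabolic operators).** *Let all modes be parabolic, let $D\ne\emptyset$ and $x_0\in\overline D$. Assume one of the following.*

*(a) The sequence $(\beta_n)$ has linear gap, (W) holds, and (D) or (P) holds.*

*(b) The sequence $(\beta_n)$ has vanishing gap, (W) holds, and either (C) holds or both (D) and (P) hold.*

*(c) The sequence $(\beta_n)$ has vanishing gap, and $\varphi_i\le C(1+\varphi_j+\|\cdot\|^2)$ for all $i,j$.*

*Then there is exactly one relaxed solution $x$, and*
$$
\sup_{t\in[0,T]}\|y_n(t)-x(t)\|\to0 .
$$

**Theorem 2.4 (Role of the hypotheses).**

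*(a) Let all modes be of type (G), and suppose that (D) holds and (C) fails. Then there are constant $\alpha$ and $f_i$, an $x_0\in\overline D$, and a sequence with vanishing gap whose states do not converge uniformly to the relaxed solution.*

*(b) Let $T=1$ and $f_i=0$, and let $1\le K_n\le n$ be integers with $K_n\to\infty$. There are two nonnegative self-adjoint operators satisfying (D), a constant $\alpha$, an $x_0\in\overline D$, and binary controls on the grids of width $1/n$ with $\varepsilon_n=K_n/n$, whose states do not converge to the relaxed solution, even weakly in $L^2((0,1),H)$.*

*(c) Let $T=1$ and $f_i=0$. There are two modes of type (G) satisfying (D), an $x_0\in\overline D$, and an $\alpha$ satisfying (P) such that no sequence with vanishing gap has uniformly convergent states. Condition (W) fails only at $t=1$.*

### 2.2. Contraction semigroups

Let $X$ be a Banach space, $Y\subset X$ a dense subspace, and $A_i:Y\to X$ linear operators. Write $A_a:=\sum a_iA_i$ and assume:

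- **(H)** For every $a\in\Delta$, the operator $-A_a$ with domain $Y$ generates a contraction semigroup.

A *propagator* of $\alpha$ is a strongly continuous family of contractions $U(t,s)$, $s\le t$, such that
$$
U(t,s)v=v-\int_s^tU(t,r)A_{\alpha(r)}v\,dr\qquad(v\in Y).
\tag{2.2}
$$
States are defined by the variation of constants formula for $U$.

**Theorem 2.5 (Osgood threshold).** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and increasing, with $\omega(0)=0$.*

*(a) Let $\int_0^1dr/\omega(r)=\infty$ and assume (H). Suppose that $|\alpha(t)-\alpha(s)|\le\omega(\sigma(t)-\sigma(s))$ for all $s\le t$ and some nondecreasing $\sigma:[0,T]\to\mathbb R$. Then $\alpha$ has exactly one propagator. Moreover, $y_n\to x$ in $C([0,T],X)$ for every $x_0\in X$ and every sequence with vanishing gap.*

*(b) Let $\int_0^1dr/\omega(r)<\infty$ and $f_i=0$. There are two skew-adjoint operators satisfying (H), an $x_0\in Y$, and an $\alpha$ with $\alpha_i\ge\frac14$ and $|\alpha(t)-\alpha(s)|\le\omega(|t-s|)$, such that no sequence with vanishing gap has uniformly convergent states.*

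Part (a) covers controls of bounded variation and log-Lipschitz controls. By part (b), no Hölder exponent below one suffices.

### 2.3. Consequences

**Corollary 2.6 (Exact relaxation).** *Let the modes be parabolic and satisfy (D), let $x_0\in\overline D$, and let $J$ be continuous on $C([0,T],H)$. The infimum of $J$ over binary controls equals its infimum over relaxed controls with (W). For each such control, Sum-Up-Rounding on equidistant grids gives $J(y_n)\to J(x)$. If the energies are comparable as in Theorem 2.3(c), then (RC) attains its minimum over all relaxed controls, and this minimum has the same value.*

*Proof.* Binary controls satisfy (W), and their states satisfy (2.1) by (3.2) below. So the first two claims follow from Theorem 2.3(a).

For the last claim, let $\alpha^k\rightharpoonup^*\alpha$, with relaxed solutions $x^k$. Choose $\beta_k$ whose gap to $\alpha^k$ is at most $1/k$ and whose state is within $1/k$ of $x^k$. Then $(\beta_k)$ has vanishing gap to $\alpha$, so $x^k\to x$ by Theorem 2.3(c). The cost is thus continuous on the weak\* compact set of relaxed controls, in which the binary controls are dense. ∎

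**Example 2.7.** Let $H=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega$.

1. Let mode $i$ be the heat equation with a homogeneous Dirichlet condition on $\Gamma_i\subset\partial\Omega$ and a homogeneous Neumann condition elsewhere. Then (D) holds, so Sum-Up-Rounding converges for every $\alpha$ with (W). For the pure Dirichlet and Neumann conditions, (C) fails because $H_0^1$ is not dense in $H^1$. A vanishing gap is therefore insufficient already for this pair.
2. The energies $\int_\Omega|\nabla u|^{p_i}$ with different exponents $p_i>1$, together with the total variation, satisfy (D).
3. Uniformly elliptic convection–diffusion operators on $H_0^1$ with bounded measurable coefficients fall under Theorem 2.3(c).

**Remark 2.8 (Relation to the literature).**

1. For constant weights and a cyclic order of the modes, convergence goes back to Kato [15], whose paper includes Simon's extension to sectorial forms, and to Kato and Masuda [16] for subdifferentials. For $x_0\in\overline D$, Theorem 2.3(a) removes both restrictions and allows the two types to be mixed.
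2. Earlier product formulas with irregular steps or time-dependent generators use further hypotheses. These include a generation condition on the averaged operator [3, 17], compatibility of the energies [8], boundedness of the operators [6], or domain inclusions and regularity in time [13].
3. For linear equations, Theorem 2.3(c) is close to classical results on the convergence of parabolic operators [10]. The main novelty lies in (a) and (b).
4. For controls of bounded variation, existence of the propagator in Theorem 2.5 belongs to Kato's theory [14]. Approximating a coefficient at a frequency-dependent scale, and using resonance for counterexamples, are ideas of Colombini, De Giorgi and Spagnolo [9] for wave equations.

## 3. Proof of Theorem 2.3

We first identify the weak limits of the products $\beta_{n,i}y_n$. This yields (2.1) up to a nonnegative defect, which measures the failure of strong convergence. We then show that the defect vanishes. Note that the hypothesis in case (c) implies (C), so (D) or (P) holds in all three cases.

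### 3.1. Reduction and a priori bounds

**Lemma 3.1.** *It suffices to prove Theorems 2.3 and 2.5(a) when $f_i(t,x)=g_i(t)$ with integrable $g_i$.*

*Proof.* For a regulated function $\xi$, let $\mathcal T_n\xi$ be the state of $\beta_n$ with $g_i=f_i(\cdot,\xi)$. Flows and projections are nonexpansive, so
$$
\|\mathcal T_n\xi(t)-\mathcal T_n\xi'(t)\|\le L\int_0^t\|\xi-\xi'\| .
$$
Hence $\mathcal T_n$ is a $\frac12$-contraction for the norm $\|\xi\|_*=\sup_te^{-2Lt}\|\xi(t)\|$. Its fixed point is $y_n$.

By the special case, $\mathcal T_n\xi$ converges uniformly to the unique relaxed solution $\mathcal T\xi$ with the same $g_i$. So $\mathcal T$ is also a $\frac12$-contraction. Its fixed point $x$ is the unique relaxed solution, and $\|y_n-x\|_*\le2\|\mathcal T_nx-\mathcal Tx\|_*\to0$. ∎

From now on $f_i=g_i$. For $z\in D_i$, the function $b_i(\cdot,z)$ is concave and upper semicontinuous on $H$, and
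$$
b_i(y,z)\le C\varphi_i(z)-\tfrac12\varphi_i(y).
\tag{3.1}
$$
For type (S), the bound follows from the sector condition. Semicontinuity then follows from weak compactness in $V_i$.

If $z\in D_i$ for every mode that $\beta_n$ uses on $(s,t)$, then
$$
\tfrac12\|y_n(t)-z\|^2-\tfrac12\|y_n(s)-z\|^2\le\sum_i\int_s^t\beta_{n,i}\big(b_i(y_n,z)+\langle g_i,y_n-z\rangle\big).
\tag{3.2}
$$
Indeed, $\langle g,z-y\rangle\le b_i(y,z)$ for $g\in A_iy$. This proves (3.2) for strong solutions of a single mode, and Fatou's lemma extends it to weak solutions. The projections do not increase the distance to $z$.

Taking $z\in D$, we find that $(y_n)$ is uniformly bounded and that $\int_0^T\beta_{n,i}\varphi_i(y_n)\le C$. Moreover, $\|y_n-z\|^2$ becomes nonincreasing after subtraction of a fixed absolutely continuous function. Hence
$$
\sup_n\operatorname{Var}\big(\|y_n-z\|^2;[0,T]\big)<\infty\qquad(z\in D).
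\tag{3.3}
$$

### 3.2. Weak limits of controls times states

Estimate (3.3) controls $y_n$ only in the directions of $D-D$, and $D$ may be a single point. The next lemma handles all directions. For periodic products one can sum over a period. We use the translation invariance of a limiting occupation measure instead.

**Lemma 3.2.** *Suppose that the switching points of $\beta_n$ are at least $h_n$ apart, where $h_n\to0$. For all $\theta>0$ and $v\in H$,*
$$
\int_0^{T-\theta h_n}\big|\langle y_n(t+\theta h_n)-y_n(t),v\rangle\big|\,dt\to0 .
$$

*Proof.* Fix $z_0\in D$ and put $q_n:=\|y_n-z_0\|^2$. Call $t\in[0,T-\theta h_n]$ *quiet* if the variation of $q_n$ on $[t,t+\theta h_n]$ is at most $\sqrt{h_n}$. By (3.3) and Markov's inequality, the remaining times have measure $O(\sqrt{h_n})$.

Let $\mathbb B$ be a closed ball containing all values of all $y_n$. With the weak topology it is a compact metrizable space. Let $\pi_n$ be the image of Lebesgue measure on the quiet times under the map $t\mapsto(y_n(t),y_n(t+\theta h_n))$. Let $\pi$ be a subsequential limit of these measures on $\mathbb B\times\mathbb B$. Both marginals of $\pi_n$ differ by vanishing mass from the image of Lebesgue measure under $y_n$. So the marginals of $\pi$ coincide.

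Take $(\xi,\xi')\in\operatorname{supp}\pi$. Along a subsequence there are quiet times $t_n$ with $y_n(t_n)\rightharpoonup\xi$ and $y_n(t_n+\theta h_n)\rightharpoonup\xi'$. The switching points give a partition
$$
t_n=\tau_0^n<\dots<\tau_p^n=t_n+\theta h_n,\qquad p\le\theta+2 .
$$
After passing to a further subsequence, $p$ and the mode $i_j$ of the $j$-th interval do not depend on $n$, and $y_n(\tau_j^n)\rightharpoonup\xi_j$.

At $\tau=\tau^n_{j-1}$, the projection inequality gives
$$
\|y_n(\tau+)-y_n(\tau)\|^2\le q_n(\tau)-q_n(\tau+)\le\sqrt{h_n}.
$$
Since $\overline{D_{i_j}}$ is weakly closed, it contains $\xi_{j-1}$. For $z\in D_{i_j}$, (3.1) and (3.2) give
$$
\|y_n(\tau_j^n)-z\|^2-\|y_n(\tau_{j-1}^n)-z\|^2\le o(1).
$$
Subtract $q_n(\tau_j^n)-q_n(\tau_{j-1}^n)=o(1)$. The quadratic terms cancel, and in the limit
$$
\langle\xi_j-\xi_{j-1},z-z_0\rangle\ge0 .
$$
By density we may take $z=\xi_{j-1}$, which yields $\|\xi_j-z_0\|^2\ge\|\xi_{j-1}-z_0\|^2+\|\xi_j-\xi_{j-1}\|^2$. Summing over $j$ gives
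$$
\|\xi'-z_0\|^2-\|\xi-z_0\|^2\ge\frac{\|\xi'-\xi\|^2}{\theta+2}\qquad\text{on }\operatorname{supp}\pi .
$$
Both sides are bounded Borel functions. The left side has $\pi$-integral zero because the marginals coincide. Hence $\pi$ is concentrated on the diagonal. The function $|\langle\xi'-\xi,v\rangle|$ is weakly continuous and $\pi$ was an arbitrary limit, so the claim follows. ∎

**Lemma 3.3.** *In each case of Theorem 2.3, $(\beta_{n,i}-\alpha_i)y_n\rightharpoonup^*0$ in $L^\infty((0,T),H)$.*

*Proof.* Let $\zeta\in C_c^1(0,T)$ and put $u_n:=\zeta\langle y_n,v\rangle$, extended by zero. It suffices to show $\int(\beta_{n,i}-\alpha_i)u_n\to0$ for $v$ in a set with dense span.

Suppose that (D) holds. Then $y_n$ takes values in $\overline D$. If $v\perp D-D$, then $\langle y_n,v\rangle$ is constant. If $v\in D-D$, its variation is bounded by (3.3). In both cases, integration by parts bounds the integral by $C\varepsilon_n$.

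If (D) does not hold, the gap is linear. For $M>0$ put
$$
u_n^M(t):=\frac1M\int_0^Mu_n(t+\theta h_n)\,d\theta .
$$
Lemma 3.2 and dominated convergence give $\|u_n-u_n^M\|_{L^1}\to0$. Since $|\dot u_n^M|\le C/(Mh_n)$, integration by parts yields
$$
\Big|\int_0^T(\beta_{n,i}-\alpha_i)u_n^M\Big|\le C\varepsilon_n\Big(1+\frac1{Mh_n}\Big)\le o(1)+\frac CM .
$$
Let $n\to\infty$ and then $M\to\infty$. ∎

Pass to a subsequence with $y_n\rightharpoonup^*y$. If $\psi$ is proper, convex, lower semicontinuous and bounded below, and $t_n\to t>s$, then
$$
\int_s^t\alpha_i\psi(y)\le\liminf_n\int_s^{t_n}\beta_{n,i}\psi(y_n).
\tag{3.4}
$$
To see this, write $\psi$ as the supremum of a sequence of continuous affine functions. Among the first $k$ of them, select measurably one that is maximal at $y(r)$, and use it as a lower bound for $\psi(y_n(r))$. Lemma 3.3 allows us to let $n\to\infty$, and monotone convergence allows us to let $k\to\infty$.

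In particular, each $\alpha_i\varphi_i(y)$ is integrable. By (D) or (P), it follows that $y\in\overline D$ a.e. For the same reason, every admissible vector lies in $\overline D$. For $z$ admissible on $(s,t)$, put
$$
E(s,t;z):=\sum_i\int_s^t\alpha_i\big(b_i(y,z)+\langle g_i,y-z\rangle\big).
\tag{3.5}
$$

**Lemma 3.4.** *Let $z$ be admissible on $(s,t)$, and let $t_n\in[s,t]$ with $t_n\to t$. Then*
$$
\limsup_n\Big(\tfrac12\|y_n(t_n)-z\|^2-\tfrac12\|y_n(s)-z\|^2\Big)\le E(s,t;z).
$$

*Proof.* Let $S:=\{i:\int_s^t\alpha_i>0\}$. By Lemma 3.3 and (3.4) with $\psi=-b_i(\cdot,z)$,
$$
\limsup_n\sum_{i\in S}\int_s^{t_n}\beta_{n,i}\big(b_i(y_n,z)+\langle g_i,y_n-z\rangle\big)\le E(s,t;z).
\tag{3.6}
$$
Let $N_n\subset(s,t)$ be the set on which $\beta_n$ uses a mode outside $S$. Then $|N_n|\le2m\varepsilon_n$. For a fixed test vector in $D$, (3.1) shows that $N_n$ contributes at most $o(1)$ to the right side of (3.2). This proves the lemma for $z\in D$, and hence under (P).

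Under (C), apply this result to the approximations $z_k\in D$ of $z$. For $i\in S$ of type (S), they converge weakly in $V_i$ with converging norms, and hence strongly. Both sides of the claimed inequality therefore pass to the limit.

It remains to treat (D) with linear gap. All components of $N_n$, except possibly two, have length at least $h_n$. Their number is thus bounded by a constant $K$. Fix $z'\in D$ with $\|z'-z\|\le1$. Apply (3.2) with $z'$ on these components and with $z$ between them. The changes of test vector cost at most $CK\|z-z'\|$. Now use (3.6) and let $z'\to z$. ∎

### 3.3. The defect vanishes

Mollification in time is not available here, because a value of finite energy for one mode may have infinite energy for another. We test with single earlier values of $y$ instead, and (W) guarantees that suitable ones exist.

**Lemma 3.5.** *Assume one of the cases of Theorem 2.3. Let $y\in L^\infty((0,T),H)$ be any function for which all $\alpha_i\varphi_i(y)$ are integrable, and define $E$ by (3.5). Let $\ell:[0,T]\times\overline D\to[0,\infty)$ be continuous in its second argument, and put $\delta(t):=\inf_z\ell(t,z)$. Suppose that*

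1. *$\ell(t,z)-\ell(s,z)\le E(s,t;z)$ whenever $z$ is admissible on $(s,t)$;*
2. *$\ell(r,y(r))=\delta(r)$ for a.e. $r$;*
3. *$\delta(0)=0$.*

*Then $\delta(t)=0$ for all $t$.*

*Proof.* Put $\lambda_i:=\alpha_i$ in cases (a) and (b), and $\lambda_i:=1$ in case (c). Then $\alpha_i\le\lambda_i$, and $\lambda_i\varphi_i(y)$ is integrable. The function $w$, now formed with $\lambda$, satisfies (W) and $w\le1/(t-r)$. Define
$$
G:=1+\sum_i\big(\lambda_i\varphi_i(y)+\|g_i\|\big),\qquad
\kappa(r,t):=\sum_i\varphi_i(y(r))\int_r^t\lambda_i .
$$
If $\kappa(r,t)<\infty$, then $y(r)$ is admissible on $(r,t)$. For such $r$ outside a fixed null set, the first two assumptions and (3.1) give
$$
\delta(t)-\delta(r)\le E(r,t;y(r))\le C_0\Big(\kappa(r,t)+\int_r^tG\Big).
\tag{3.7}
$$

*Step 1: a bound at every time.* For each $t\in(0,T]$ there is an integer $k(t)\ge1$ such that
$$
\kappa(r,t)\le k(t)\int_r^tG
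\tag{3.8}
$$
holds for a set of $r$ of positive measure in every left neighborhood of $t$.

Indeed, put $\Gamma(r):=\int_r^tG$ and suppose that $\kappa>k\Gamma$ a.e. on $(s_0,t)$. The definition of $w$ gives $w(r,t)\kappa(r,t)\le G(r)$. Hence $-\Gamma'\ge kw\Gamma$ a.e. on $(s_0,t)$, and
$$
t-s\le\Gamma(s)\le\Gamma(s_0)\exp\Big(-k\int_{s_0}^sw(r,t)\,dr\Big).
$$
The upper limit in (W) is then at most $1/k$, which is false for large $k$.

*Step 2: a better bound at almost every time.* For a.e. $t$, we have $\kappa(r,t)<\infty$ and $E(r,t;y(r))=o(t-r)$ as $r\uparrow t$ along a set of density one.

To prove this, let $t$ be a Lebesgue point of all the functions
$$
y,\quad \lambda_i,\quad \mathbf 1_{\{\lambda_i>0\}},\quad \lambda_i\varphi_i(y),\quad \alpha_i,\quad \alpha_i\varphi_i(y),\quad \alpha_ig_i,\quad \alpha_i\langle g_i,y\rangle .
$$
For modes of type (S), let it also be a Lebesgue point of $\lambda_iy$ and $\alpha_iy$. These functions are Bochner integrable in the separable space $V_i$.

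Suppose that $\lambda_i(t)=0$, so that $\{\lambda_i>0\}$ has density zero at $t$. If $\int_r^t\lambda_i>0$ for all $r<t$, then
$$
w(r,t)\le\frac{\mathbf 1_{\{\lambda_i>0\}}(r)}{t-r}.
$$
A dyadic decomposition gives $\int_0^sw=o(|\log(t-s)|)$, which contradicts (W). Hence $\lambda_i=0$ a.e. on a left neighborhood of $t$, and mode $i$ does not contribute.

For the other modes, $\varphi_i(y(r))\to\varphi_i(y(t))<\infty$ and $y(r)\to y(t)$ along a set of density one. For type (S), the latter convergence holds in $V_i$. Therefore
$$
\frac{E(r,t;y(r))}{t-r}\to\sum_i\alpha_i(t)\,b_i(y(t),y(t))=0 .
$$

*Step 3: a monotonicity argument.* Let $N$ be the null set on which Step 2 fails, and let $\eta>0$. Choose relatively open sets $O_k\supset N$ with $C_0(k+1)\int_{O_k}G\le2^{-k}\eta$. Put
$$
\Psi:=\eta+\sum_{k\ge1}C_0(k+1)G\,\mathbf 1_{O_k},\qquad F(t):=\delta(t)-\int_0^t\Psi .
$$
For every $t\in(0,T]$ there is an $r<t$ with $F(t)\le F(r)$. This follows from (3.7), together with Step 2 if $t\notin N$ and with Step 1 if $t\in N$.

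Also, $\limsup_{t'\downarrow t}F(t')\le F(t)$. Indeed, for each $z\in D$ the first assumption gives $\limsup_{t'\downarrow t}\delta(t')\le\ell(t,z)$, and we may take the infimum over $z\in D$.

Suppose that $F(t_1)>0$, and let $t^*:=\inf\{t:F(t)\ge F(t_1)\}$. The second property gives $F(t^*)\ge F(t_1)$, so $t^*>0$. The first gives an $r<t^*$ with $F(r)\ge F(t_1)$, a contradiction. Thus $\delta\le\int_0^T\Psi\le(T+1)\eta$, and $\eta$ was arbitrary. ∎

### 3.4. Convergence of the states

*Proof of Theorem 2.3.* **Uniqueness.** We use the classical midpoint argument for parabolic variational inequalities, cf. [5]. Given relaxed solutions $x$ and $\tilde x$, put $y:=(x+\tilde x)/2$ and
$$
\ell(t,z):=\tfrac14\|x(t)-z\|^2+\tfrac14\|\tilde x(t)-z\|^2
=\tfrac12\|y(t)-z\|^2+\tfrac18\|x(t)-\tilde x(t)\|^2 .
$$
Both solutions take values in $\overline D$. By concavity of $b_i(\cdot,z)$, Lemma 3.5 applies and gives $x=\tilde x$.

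**Pointwise convergence.** Return to the subsequence with $y_n\rightharpoonup^*y$. By (3.3) and Helly's theorem, we may assume that
$$
\ell(t,z):=\lim_n\tfrac12\|y_n(t)-z\|^2
$$
exists for all $t$ and all $z$ in a countable dense subset of $D$. By uniform local Lipschitz continuity in $z$, the limit exists for all $z\in\overline D$.

The difference $\|y_n-z\|^2-\|y_n-z'\|^2$ is affine in $y_n$, and its pointwise limit agrees a.e. with its weak limit. Hence, for a.e. $r$, the quantity $\ell(r,z)-\frac12\|y(r)-z\|^2$ does not depend on $z\in\overline D$. Since $y(r)\in\overline D$, the second assumption of Lemma 3.5 holds. The first follows from Lemma 3.4, and the third from $x_0\in\overline D$.

Thus $\inf_z\lim_n\|y_n(t)-z\|=0$ for every $t$. So $(y_n(t))$ is a Cauchy sequence. Its limit $x(t)$ equals $y(t)$ a.e., and $x$ satisfies (2.1).

**Uniform convergence.** We show that $y_n(t_n)\to x(t)$ whenever $t_n\to t$. If $t_n\ge t$, then (3.2) gives $\limsup\|y_n(t_n)-z\|\le\|x(t)-z\|$ for all $z\in D$, and we let $z\to x(t)$.

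If $t_n<t$, choose $r<t$ that satisfies (3.7), (3.8) and $x(r)=y(r)$. Lemma 3.4 gives
$$
\limsup_n\tfrac12\|y_n(t_n)-x(r)\|^2\le C_0\,(k(t)+1)\int_r^tG .
$$
The same bound holds for $\frac12\|x(t)-x(r)\|^2$. Now let $r\uparrow t$.

It follows that $x$ is continuous and that the convergence is uniform. So $x$ is a relaxed solution, and uniqueness gives convergence of the whole sequence. ∎

## 4. Proof of Theorem 2.5(a)

Give $Y$ the graph norm of $A_1$. By the closed graph theorem and compactness of $\Delta$, the norms $\|v\|_a:=\|(I+A_a)v\|$ are uniformly equivalent to it. Hence $\|v\|_{a'}\le e^{K|a-a'|}\|v\|_a$ for some $K$. Moreover, $e^{-tA_a}$ is a contraction for $\|\cdot\|_a$.

For a step function $\gamma:[0,T]\to\Delta$, the ordered product $U_\gamma$ of the semigroups is therefore a propagator, and
$$
\|U_\gamma(r,s)v\|_Y\le Ce^{K\operatorname{Var}(\gamma;[0,r])}\|v\|_Y .
$$
Let $U$ be a propagator of any relaxed control $\alpha'$, and let $v\in Y$. The function $r\mapsto U(t,r)U_\gamma(r,s)v$ is Lipschitz and a.e. differentiable. Integrating its derivative gives
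$$
U(t,s)v-U_\gamma(t,s)v=\sum_i\int_s^t(\gamma_i-\alpha'_i)\,U(t,r)A_iU_\gamma(r,s)v\,dr .
\tag{4.1}
$$

**Lemma 4.1.** *Under the assumptions of Theorem 2.5(a), the infimum of*
$$
\Theta(\gamma):=\int_0^T|\alpha(r)-\gamma(r)|\,e^{K\operatorname{Var}(\gamma;[0,r])}\,dr
$$
*over step functions $\gamma:[0,T]\to\Delta$ is zero.*

*Proof.* After replacing $\sigma(t)$ by $\sigma(t)+t$, the preimage under $\sigma$ of any interval is an interval that is no longer than it. Choose $\theta>0$ with $e^{2K\theta}<2$, and $k_0\ge1$ with $\omega(2^{-k_0})\le\theta$.

Starting at $\sigma(0)$, lay down adjacent half-open intervals in stages $k=k_0,k_0+1,\dots$. Stage $k$ consists of $N_k:=\lfloor\theta/\omega(2^{-k})\rfloor$ intervals of length $2^{-k}$. Osgood's condition gives $\sum N_k2^{-k}=\infty$, so finitely many stages cover the range of $\sigma$.

On each nonempty preimage of one of these intervals, let $\gamma$ equal one of the values that $\alpha$ takes there. During stage $k$ we have $|\alpha-\gamma|\le\omega(2^{-k})$. By subadditivity of $\omega$, the variation of $\gamma$ up to the end of that stage is at most $2\theta k$. Therefore
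$$
\Theta(\gamma)\le\sum_{k\ge k_0}N_k2^{-k}\omega(2^{-k})e^{2K\theta k}\le\theta\sum_{k\ge k_0}\big(e^{2K\theta}/2\big)^k ,
$$
which tends to zero as $k_0\to\infty$. ∎

*Proof of Theorem 2.5(a).* By (4.1), every propagator $U$ of $\alpha$ satisfies
$$
\|U(t,s)v-U_\gamma(t,s)v\|\le C\Theta(\gamma)\|v\|_Y .
\tag{4.2}
$$
Together with Lemma 4.1, this proves uniqueness.

Write $U_n:=U_{\beta_n}$. For every $g\in L^1((0,T),X)$,
$$
\sup_{s\le t}\Big\|\int_s^t(\alpha_i-\beta_{n,i})\,U_n(t,r)g(r)\,dr\Big\|\to0 .
\tag{4.3}
$$
This follows from the density argument of [18]. If $g\in C^1([0,T],Y)$, the derivative of $r\mapsto U_n(t,r)g(r)$ is bounded uniformly in $n$ and $t$. Integration by parts then gives the bound $C\varepsilon_n$. Such functions are dense in $L^1((0,T),X)$.

Apply (4.1) to $U_n$, and split $\gamma-\beta_n=(\gamma-\alpha)+(\alpha-\beta_n)$. For fixed $s$ and $v\in Y$, (4.3) gives
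$$
\limsup_n\sup_{t\ge s}\|U_n(t,s)v-U_\gamma(t,s)v\|\le C\Theta(\gamma)\|v\|_Y .
$$
By Lemma 4.1 and density, $U_n(\cdot,s)v$ converges uniformly for all $v\in X$. The limit $U$ satisfies (4.2), so it is strongly continuous. It satisfies (2.2) by (4.3), and it inherits the identity $U(t,s)=U(t,r)U(r,s)$.

Finally, (4.3) and dominated convergence show that
$$
U_n(t,0)x_0+\sum_i\int_0^t\beta_{n,i}U_n(t,r)g_i\,dr\ \to\ U(t,0)x_0+\sum_i\int_0^t\alpha_iU(t,r)g_i\,dr
$$
uniformly in $t$. Lemma 3.1 completes the proof. ∎

## 5. Counterexamples

### 5.1. A Lavrentiev gap: proof of Theorem 2.4(a)

Assume that a vanishing gap suffices for all constant data. We prove (C).

Fix $S$, let $\alpha$ be the uniform distribution on $S$, and put $\varphi:=\sum\alpha_i\varphi_i$. Let $\bar\varphi$ be the lower semicontinuous envelope of the function that equals $\varphi$ on $D$ and $\infty$ elsewhere. It is convex and agrees with $\varphi$ on $D$.

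Take $g\in\partial\varphi(z)$, and set $f_i\equiv g$ and $x_0=z$. The relaxed solution is constantly $z$. Let $x^k$ be the relaxed solution for the weights $(1-1/k)\alpha_i+1/(km)$. By Theorem 2.3, there is a binary control whose gap to these weights is at most $1/k$ and whose state is within $1/k$ of $x^k$. These controls have vanishing gap to $\alpha$. Our assumption therefore forces $x^k\to z$ uniformly.

Now $x^k\in D$ a.e. Test (2.1) for $x^k$ on $(0,T)$ with $v\in D$. Fatou's lemma gives
$$
\bar\varphi(z)\le\varphi(v)+\langle g,z-v\rangle\qquad(v\in D),
$$
so $g\in\partial\bar\varphi(z)$. Thus $\partial\varphi\subset\partial\bar\varphi$, and Proposition A.2 gives $\varphi=\bar\varphi$.

Each $z\in\bigcap_{i\in S}D_i$ is hence a limit of vectors $z_k\in D$ with $\varphi(z_k)\to\varphi(z)$. Lower semicontinuity forces each summand of $\varphi$ to converge. ∎

### 5.2. The linear gap is optimal: proof of Theorem 2.4(b)

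Let $H=\ell^2(\mathbb N_0)$ and $p_n:=\lfloor\sqrt{K_n}\rfloor$. Since $p_n\to\infty$, we can choose $M_k>0$ such that the tails $R_p:=\sum_{k>p}1/M_k$ satisfy $R_0\le\frac12$ and $R_{p_n}\le1/n$ for all $n$. Put
$$
Q(u):=\sum_{k\ge1}M_ku_k^2,\qquad V_1:=\{Q<\infty\},\qquad V_2:=\Big\{u\in V_1:u_0=\sum_{k\ge1}u_k\Big\},
$$
and let $\varphi_i:=Q/2$ on $V_i$. The estimate
$$
\Big(\sum_{k>p}|u_k|\Big)^2\le R_pQ(u)
\tag{5.1}
$$
shows that $V_2$ is closed in $V_1$. It is also dense in $H$, because the constraint can be restored by spreading a correction over many coordinates. So (D) holds. For $\alpha\equiv(1,0)$ and $x_0=e_0$, the relaxed solution is constantly $e_0$.

Divide $[0,1]$ into $K_n$ blocks $I_j$ of grid cells, each of length at most $2/K_n$. Use mode 2 on the first cell of each block and mode 1 elsewhere. Then $\varepsilon_n=K_n/n$. Let $d_j=2\int_{I_j}Q(y_n)$ be the loss of $\|y_n\|^2$ on $I_j$, so that $\sum d_j\le1$.

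A self-adjoint operator $0\le B\le I$ satisfies $\|u-Bu\|^2\le\|u\|^2-\|Bu\|^2$. Each block has at most two phases, so
$$
\|y_n(t)-y_n(s)\|^2\le2d_j\qquad(s,t\in I_j).
$$

Consider the functional $\Lambda_n(u):=u_0-\sum_{k=1}^{p_n}u_k$, whose norm is $\sqrt{p_n+1}$. The first cell of $I_j$ contains a time $s$ with $y_n(s)\in V_2$ and $Q(y_n(s))\le nd_j$. By (5.1), $|\Lambda_n(y_n(s))|^2\le d_j$. Hence $|\Lambda_n(y_n)|^2\le(4p_n+6)d_j$ on $I_j$, and
$$
\int_0^1|\Lambda_n(y_n)|^2\le\frac{8p_n+12}{K_n}\to0 .
$$
On the other hand, (5.1) gives
$$
\int_0^1|\langle y_n,e_0\rangle-\Lambda_n(y_n)|^2\le R_0\int_0^1Q(y_n)\le\tfrac14 .
$$
Thus $\limsup\|\langle y_n,e_0\rangle\|_{L^2(0,1)}\le\frac12$, which excludes weak convergence to $e_0$. ∎

### 5.3. Failure of (W) at one time: proof of Theorem 2.4(c)

We use the planar functions of Baillon [2]. Write the points of the closed positive quadrant as $(r\sin\vartheta,r\cos\vartheta)$. For $\mu\ge2$, the function $r\vartheta^\mu$ is convex there, because it is positively homogeneous and $\vartheta^\mu+(\vartheta^\mu)''\ge0$. The supremum of its tangent planes extends it to a convex Lipschitz function $F_\mu\ge0$ on $\mathbb R^2$ with $F_\mu(0)=0$.

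Its gradient flow from $(r_0,0)$ satisfies $\dot r=-\vartheta^\mu$ and $r\dot\vartheta=-\mu\vartheta^{\mu-1}$. Hence $d\log r/d\vartheta=\vartheta/\mu$, and the flow converges to $(0,r_0e^{-\pi^2/(8\mu)})$.

Put $\mu_k:=2^k$, $t_k:=1-2^{1-k}$, $r_1:=1$ and $r_{k+1}:=r_ke^{-\pi^2/(8\mu_k)}$. Then $r_k>\frac14$ for all $k$. On $\ell^2(\mathbb N)$ define
$$
\psi_k(u):=M_kF_{\mu_k}(u_k,u_{k+1}),\qquad \varphi_1:=\sum_{k\text{ odd}}\psi_k,\qquad \varphi_2:=\sum_{k\text{ even}}\psi_k .
$$
Finitely supported vectors lie in $D$, so (D) holds. Let $\xi_k$ be the gradient flow of $\psi_k$ with $\xi_k(t_k)=r_ke_k$. Choose $M_k$ so large that $\|\xi_k(t_{k+1})-r_{k+1}e_{k+1}\|\le2^{-k}/20$.

On $[t_k,t_{k+1})$, give a weight $\eta_k\in(0,1)$ to the mode that does not contain $\psi_k$. Along $\xi_k$, zero is a subgradient of every $\psi_j$ with $|j-k|>1$. So $\xi_k$ solves the relaxed equation up to a residual of norm at most $\eta_k\sum_{|j-k|\le1}\operatorname{Lip}\psi_j$. Choose $\eta_k$ so that this is at most $2^{-k}/20$.

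By Proposition A.1, the relaxed solution on $[0,1)$ with $x_0=e_1$ satisfies $\|x(t_k)-r_ke_k\|\le\frac1{10}$ for all $k$. It therefore has no limit as $t\uparrow1$. By Theorem 2.3(b), the states of any sequence with vanishing gap converge to $x$ on each $[0,t_k]$. They are continuous on $[0,1]$, so they cannot converge uniformly there. ∎

### 5.4. Resonance: proof of Theorem 2.5(b)

On the complex space $\ell^2(\mathbb N)$, with $e_0:=0$, let
$$
B_0e_k:=2^ke_k,\qquad B_1e_k:=2^ke_{k+1}+2^{k-1}e_{k-1},\qquad Y:=\operatorname{dom}B_0 .
$$
The operator $B_1$ is symmetric, and $\|B_1v\|\le\frac32\|B_0v\|$. By the Kato–Rellich theorem, $A_{1,2}:=\mathrm i(B_0\pm\frac12B_1)$ are skew-adjoint and satisfy (H). For $\alpha_{1,2}=\frac12\pm u$ we have $A_\alpha=\mathrm i(B_0+uB_1)$.

Put $N_k:=\lceil4/\omega(2^{-k})\rceil+k^2$ and $\Omega_k:=2^k/N_k$. The series $\sum1/N_k$ converges. So does $\sum1/\Omega_k$, because Osgood's condition fails. For a large $k_0$, define
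$$
t_{k_0}:=0,\qquad t_{k+1}:=t_k+\pi/\Omega_k,\qquad t^*:=\lim t_k\le T .
$$
Let $u(t):=N_k^{-1}\sin(2^k(t-t_k))$ on $[t_k,t_{k+1}]$, and $u:=0$ on $[t^*,T]$. Then $|u|\le\frac14$. By concavity, $u$ has modulus $\omega/2$ on each of these intervals. It vanishes at their endpoints, so it has modulus $\omega$ on $[0,T]$. It is Lipschitz on each $[0,t_k]$, where part (a) provides the propagator $U$.

We show by the usual averaging argument, cf. [7], that the $k$-th interval carries $e_k$ close to $e_{k+1}$, up to a phase. With $\tau=t-t_k$, put
$$
W(\tau):=U(t_{k+1},t_k+\tau)e^{-\mathrm iB_0\tau},\qquad M(\tau):=-\mathrm iu\,e^{\mathrm iB_0\tau}B_1e^{-\mathrm iB_0\tau}.
$$
Then $\dot We_j=-WMe_j$ by (2.2), and
$$
Me_j=\frac{e^{-\mathrm i2^k\tau}-e^{\mathrm i2^k\tau}}{2N_k}\Big(2^je^{\mathrm i2^j\tau}e_{j+1}+2^{j-1}e^{-\mathrm i2^{j-1}\tau}e_{j-1}\Big).
$$

Let $\xi(\tau):=\cos(\Omega_k\tau/2)e_k+\sin(\Omega_k\tau/2)e_{k+1}$. The non-oscillating terms in $\dot\xi-M\xi$ cancel. Six terms of the form $c(\tau)e^{\mathrm i\nu\tau}e_j$ remain, where
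$$
|\nu|\ge2^{k-1},\qquad k-1\le j\le k+2,\qquad |c|\le C\Omega_k,\qquad |\dot c|\le C\Omega_k^2 .
$$
For these $j$ we have $\|\dot We_j\|\le C\Omega_k$. Integrating each term by parts gives
$$
\big\|e^{-\mathrm iB_0\pi/\Omega_k}e_{k+1}-U(t_{k+1},t_k)e_k\big\|
=\Big\|\int_0^{\pi/\Omega_k}W(\dot\xi-M\xi)\,d\tau\Big\|\le\frac{C\Omega_k}{2^k}=\frac C{N_k}.
$$

Choose $k_0$ so large that $C\sum_{k\ge k_0}1/N_k\le\frac12$, and take $x_0=e_{k_0}$. Then $x(t_k)$ is within $\frac12$ of a unimodular multiple of $e_k$ for every $k\ge k_0$. So $x$ has no limit as $t\uparrow t^*$. By part (a), the states of any sequence with vanishing gap converge to $x$ on each $[0,t_k]$. They cannot converge uniformly on $[0,T]$. ∎

## 6. Conclusion

Partial outer convexification extends to switched parabolic operators when the weights are applied to their energies or forms, under the hypotheses of Theorem 2.3. For a fixed generator, weak\* convergence of the controls is all that matters [18]. For switched boundary conditions this is no longer true, and the linear gap of Sum-Up-Rounding supplies the missing information. For contraction semigroups satisfying (H), the relaxed control must have some regularity, and Osgood's condition is the threshold.

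Three questions are not settled here. Condition (W) is sufficient and cannot be omitted, but we do not claim that it is necessary. We prove no convergence rates. Finally, when (C) fails, binary states can have limits that do not solve the relaxed equation for the limiting control, and we have not described all of them.

## Appendix A. Results on monotone operators

**Proposition A.1 ([4], Chap. III).** *Let $A$ be maximal monotone on $H$, let $y_0\in\overline{\operatorname{dom}A}$ and $g\in L^1((0,T),H)$. Then $\dot y+Ay\ni g$, $y(0)=y_0$, has a unique weak solution, that is, a uniform limit of strong solutions whose right-hand sides converge to $g$ in $L^1$. Any two weak solutions satisfy*
$$
\|y(t)-\tilde y(t)\|\le\|y(0)-\tilde y(0)\|+\int_0^t\|g-\tilde g\| .
$$

**Proposition A.2 ([4], Chap. II).** *The subdifferential of a proper, convex, lower semicontinuous function $\varphi$ is maximal monotone. Its domain is dense in $\{\varphi<\infty\}$, and it determines $\varphi$ up to an additive constant.*

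Operators of type (S) are maximal monotone by the Lax–Milgram lemma, and their domain is dense in $V_i$.
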